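# The Coefficient Scaling Needed to Remove All Local Minima With Gaussian Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the noiseless setting, the Type II (sparse Bayesian) cost function has no suboptimal local minima when each nonzero coefficient is at most a sufficiently small multiple $\nu$ of the next larger one. This paper determines how large $\nu$ can be over all possible penalties. We consider an $n\times m$ dictionary with i.i.d. Gaussian entries and bounded redundancy $m/n\ge2$, and require a guarantee covering every such vector with at most $n-t$ nonzeros. For $16\le t\le cn$, with probability as close to one as desired, the best value satisfies $\log(1/\nu)=\Theta(n/t^2)$. A fixed geometric decay therefore permits $n-\Theta(\sqrt n)$ nonzeros and no more. The impossibility result applies to every recovery method. It is matched by a concave, nonseparable, dictionary-dependent penalty whose definition involves a combinatorial search. For $t\le\sqrt n$, a polynomial-time greedy procedure attains the same order. When $t$ is a fixed fraction of $n$, so does the Type II penalty itself, once its internal noise variance is made a penalized latent variable.**

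***Index Terms*—Bayesian learning, compressive sensing, local minima, nonseparable penalties, sparse representations, underdetermined inverse problems.**

## I. Introduction

We consider the noiseless model

$$y=\Phi x_0, \tag{1}$$

in which $\Phi\in\mathbb R^{n\times m}$ has columns $\phi_1,\dots,\phi_m$, $m>n$, and $x_0$ is sparse. A standard way to estimate $x_0$ is to choose a penalty $\mathfrak g$ and solve

$$\min_x\ \mathfrak g(x)\quad\text{s.t. } y=\Phi x. \tag{2}$$

Wipf, Rao, and Nagarajan [1] showed that sparse Bayesian learning has this form. Its penalty is

$$\mathfrak g_{(II)}(x;\lambda)\triangleq\min_{\gamma\ge0}\ \sum_i\frac{x_i^2}{\gamma_i}+\log|\Sigma|,\qquad \Sigma\triangleq\lambda I+\Phi\,\mathrm{diag}(\gamma)\,\Phi^T, \tag{3}$$

taken in the limit $\lambda\to0$.

Let $x_{(i)}$ be the $i$th largest magnitude in $x$, and suppose that any $n$ columns of $\Phi$ are independent. By [1, Theorem 8], which originates in [2], there are constants $\nu_i>0$ such that every vector with fewer than $n$ nonzeros and $x_{(i+1)}\le\nu_ix_{(i)}$ is the only local minimum of its Type II problem. No separable (Type I) penalty has a comparable guarantee [1, Theorem 9]. However, the $\nu_i$ are not quantified in [1]. This leaves open how severe the scaling must be, whether another penalty needs less, and how much is gained by allowing slightly fewer nonzeros.

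### A. Earlier Work on Scaled Coefficients

Decay is known to help greedy methods. Davenport and Wakin [3] recover strongly decaying $d$-sparse vectors under a restricted isometry condition of order $d+1$. For Gaussian dictionaries, this keeps $d/n$ bounded away from one. Herzet, Drémeau, and Soussen [4] require coherence below $1/d$, which forces $d=O(\sqrt n)$ when $m\ge2n$.

Wang and Yin [5] exploit decay by removing detected indices from the $\ell_1$ norm. They analyze each subproblem through a truncated null space property, but do not obtain a recovery guarantee for the iteration. The trimmed lasso [6] optimizes over the removed set.

Without decay, almost every vector with fewer than $n$ nonzeros is maximally sparse [1], [7], but uniqueness for all $d$-sparse vectors requires $d\le n/2$. We know of no earlier guarantee, uniform over signals, that reaches $d=n-o(n)$ with a decay factor independent of $n$, and of no lower bound of the order obtained here.

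### B. Preliminary Definitions and Problem Statement

Throughout, $\Phi$ has i.i.d. $\mathcal N(0,1)$ entries, and its columns are not normalized. Almost surely any $n$ columns are independent. Define

$$\mathcal X(d,\nu)\triangleq\{x:\ \|x\|_0\le d,\ \ x_{(i+1)}\le\nu x_{(i)}\ \text{for all } i\},\qquad H\triangleq n\log(em/n).$$

There are at most $e^H$ sets of $n$ or fewer columns. A penalty may depend on $\Phi$ and may take the value $-\infty$. Local minima need not be strict. We say that $\mathfrak g$

- *resolves* $x_0$ if, for $y=\Phi x_0$, the vector $x_0$ is the global minimum and the only local minimum of (2);
- is *$d$-exact* if, whenever (2) has a feasible point with at most $d$ nonzeros, its global minima are precisely the maximally sparse feasible points;
- is *regular* if it is continuous on each set of vectors with a common support.

Every finite concave function of $|x|$ is regular, including $\|x\|_0$. Our object of study is

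$$\nu^*(t)\triangleq\sup\{\nu\le1:\ \text{some penalty resolves every } x_0\in\mathcal X(n-t,\nu)\}.$$

### C. Overview

Section II gives a limit on $\nu^*(t)$ that no method can pass. Section III constructs a concave penalty attaining it, up to a constant factor in the exponent when $m/n$ is bounded. Section IV shows that a small change to (3) suffices when $t$ is proportional to $n$. Section V concludes. The proofs are collected in the Appendix.

## II. A Limit for All Penalties

*Theorem 1:* For every $\delta\in(0,1)$ there is $c>0$ with the following property. Let $m\ge2n$, $1\le t\le cn$, and $\nu=\exp(-cn/t^2)$. With probability at least $1-\delta$:

1) Two distinct vectors in $\mathcal X(n-t,\nu)$ produce the same signal $y$.
2) For some $x_0\in\mathcal X(t+1,\nu)$, problem (2) has a feasible point $x'\ne x_0$ that is a local minimum for every regular, $(n-t)$-exact penalty.

The first part excludes every recovery method. At $t=1$, it shows that a common value of the constants in [1, Theorem 8] must be exponentially small, whichever penalty is used. This case is in keeping with the exponentially poor conditioning of the worst square submatrix of a Gaussian matrix [8]. The second part shows that an exact penalty meets the same limit on signals with only $t+1$ nonzeros.

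The exponent has a simple origin. Each set of $n+1$ columns supports a null vector, and there are exponentially many such sets. For small $\nu$, the chance that $2t+2$ specified entries of a null vector decay at rate $\nu$ is roughly $\nu^{\Theta(t^2)}$. A null vector of this kind is the difference of two scaled vectors. The main work is to control the dependence between different sets of columns.

## III. A Concave Penalty That Attains the Limit

### A. Construction

For an index set $T$, let $P_T$ project onto the orthogonal complement of the columns in $T$, and put

$$\|x\|_T\triangleq\sum_i\|P_T\phi_i\|_2\,|x_i|.$$

Up to a common factor, these are the reweighted $\ell_1$ weights of Type II [9] when $\gamma$ has support $T$ and $\lambda\to0$. Minimizing $\|x\|_T$ can fail to reveal the largest missing coefficients if a few projected columns are nearly dependent. We therefore let $T$ absorb such columns at no cost.

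Fix a large absolute constant $R$, and let $\kappa_0=1/1600$ and $h=RH/t^2$. Choose a block length $k$, a rate $\kappa$, and thresholds $\sigma_\pm$ as follows.

- *Case I* ($2h\le\kappa_0$): $k=\lfloor\kappa_0/(2h)\rfloor$, $\kappa=\kappa_0$, $\sigma_-=0.9$, $\sigma_+=1.1$.
- *Case II* ($2h>\kappa_0$): $k=1$, $\kappa=2h$, $\sigma_\pm=e^{\pm R\kappa}$.

For $|T|<n$, call a set $B\subset T^c$ of $2k$ indices *defective* for $T$ if $(n-|T|)^{-1/2}P_T\Phi_B$ has a singular value outside $[\sigma_-,\sigma_+]$. Call $T$ *closed* if it has no defective set.

Starting from the empty set, we allow two kinds of steps, in any order. A *paid* step adds one arbitrary index. A *free* step adds a set that is defective for the current set. A set $T$ is *admissible* if it can be reached with at most $n-t/2$ paid steps, and $p(T)$ is the least number of paid steps needed.

Let $\beta=R'H/t^2$, where $R'$ is a second large absolute constant. The penalty is

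$$\mathfrak g_t(x)\triangleq\min_{T\text{ admissible}}e^{\beta p(T)}\|x\|_T\ +\ \min\{\|x\|_0,\ n-t+1\}. \tag{4}$$

The last term is a version of the truncated $\ell_0$ norm in [1, Section III-B], and serves only to break ties. Absorbing obstructions is inspired by the closure operations used to preserve expansion in proof complexity [10].

### B. Conditions for Removing All Local Minima

*Theorem 2:* There is an absolute constant $C$ such that, for $16\le t<n<m$, the following hold with probability at least $1-3e^{-n/2}$:

1) $\mathfrak g_t$ is a concave, nondecreasing function of $|x|$ and is $(n-t)$-exact.
2) $\mathfrak g_t$ resolves every $x_0\in\mathcal X(n-t,\ e^{-CH/t^2})$.

Requiring good conditioning for every $T$ by a union bound would cost a factor $e^{-O(H/t)}$. The extra factor of $t$ in the exponent comes from tolerating defects. Any one defect may occur somewhere in the dictionary, but a long sequence of them along a growing set is too unlikely to occur anywhere.

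Theorems 1 and 2 together give the main result.

*Corollary 1:* With $\delta$ and $c$ as in Theorem 1, let $m\ge2n$ and $16\le t\le cn$. With probability at least $1-\delta-3e^{-n/2}$,

$$\frac{cn}{t^2}\ \le\ \log\frac1{\nu^*(t)}\ \le\ \frac{Cn\log(em/n)}{t^2}.$$

For bounded $m/n$, giving up $\sqrt n$ nonzeros thus raises the best scaling constant from exponentially small to a constant. In this range recovery is also computationally easy.

*Corollary 2:* Suppose in Theorem 2 that $t\le\sqrt H$. Start with $T=\emptyset$ and repeat the first applicable step:

1) If a pair is defective for $T$, add it.
2) If $P_Ty=0$, return the solution supported on $T$.
3) Add the index $i\notin T$ maximizing $|\phi_i^TP_Ty|/\|P_T\phi_i\|_2$.

With probability at least $1-3e^{-n/2}$, this procedure recovers every $x_0\in\mathcal X(n-t,e^{-CH/t^2})$ in polynomially many arithmetic operations.

The third step is the usual orthogonal least squares rule (see [4]).

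## IV. Benefits of a Learned $\lambda$

It is suggested in [1, Sections II-B and VI] that the $\lambda$ inside the penalty need not equal the noise variance. Following that suggestion, we optimize over it:

$$\tilde{\mathfrak g}_t(x)\triangleq\inf_{\lambda>0}\Big[\mathfrak g_{(II)}(x;\lambda)-\frac t2\log\lambda\Big]. \tag{5}$$

Evaluating (5) is a convex problem in $(\log\gamma,\log\lambda)$, because $|\Sigma|$ is a polynomial with nonnegative coefficients. Stationarity in $\lambda$ sets MacKay's effective number of parameters [11] to $n-t/2$. The effect resembles the adaptive smoothing in [12].

*Theorem 3:* There is an absolute constant $C$ with the following property. Let $16\le t<n<m$, and suppose that $k'\triangleq\lfloor ne^{-CH/t}\rfloor\ge1$. With probability at least $1-2e^{-n/2}$, the penalty $\tilde{\mathfrak g}_t$ resolves every $x_0\in\mathcal X(n-t,\,2^{-1/k'})$. Moreover, it strictly decreases along the segment from any other feasible point to $x_0$.

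Let $m/n$ be bounded and $t=\epsilon n$, with $\epsilon$ fixed and $n$ large. Theorem 3 then allows $\nu=1-\Theta(1/n)$, which is the order in Corollary 1. The resolved vectors include some with $(1-\epsilon)n$ nonzeros whose largest and smallest nonzero magnitudes differ by a factor independent of $n$.

## V. Conclusion

For Gaussian dictionaries with bounded redundancy $m/n\ge2$, and for $16\le t\le cn$, the scaling needed to resolve all vectors with $n-t$ nonzeros is $\exp[-\Theta(n/t^2)]$. At this level of precision, concave penalties with no suboptimal local minima are as powerful as arbitrary decoders.

These results concern noiseless data and guarantees that are uniform over signals. The examples in Theorem 1 depend on $\Phi$, so a fixed signal may need less scaling. The constants are not optimized, and we know no efficient way to evaluate (4). Whether an efficient method attains the optimal order for $\sqrt n\ll t\ll n$ remains open.

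## Appendix

*Proof of Theorem 1:* Let $\eta>0$ be small, depending on $\delta$, and set

$$c=\eta/16,\qquad u=2t+2,\qquad \alpha=\eta n/u^2,\qquad \ell=n+1-u.$$

Then $e^{-\alpha}\le\nu$, $\alpha u\ge1$, $u\le n/16$, and $n\ge16/\eta$. Let $U=\{1,\dots,u\}$. We first find a null vector with $n+1$ nonzeros whose entries on $U$ decay at rate $e^{-\alpha}$.

*Candidate supports.* Arrange $2\ell$ of the indices outside $U$ in pairs, and consider sets containing one index from each pair. The Gilbert–Varshamov bound gives a family $\mathcal T$ of at least $e^{\ell/8}\ge e^{n/16}$ such sets, with $|T\setminus T'|\ge\ell/4\ge n/8$ for distinct members.

For $T\in\mathcal T$, take the null vector with support $U\cup T$. Let $\theta_T\in\mathbb R^u$ be its normalized restriction to $U$, with a random sign. Rotational invariance of $\Phi_U$ makes $\theta_T$ uniform on the sphere.

*The target set.* Let $\mathcal G$ consist of the unit vectors with $\theta_{(i+1)}\le e^{-\alpha}\theta_{(i)}$ for $i<u$ and $\theta_{(1)}^2\le110\alpha$. Let $\pi$ be its uniform probability.

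Suppose a standard Gaussian $z\in\mathbb R^u$ has one magnitude in each interval $[e^{-2i\alpha},e^{-(2i-1)\alpha}]$, $1\le i\le u$. Then $z/\|z\|_2\in\mathcal G$. Indeed, the ratio condition is immediate, and the second condition is trivial if $\alpha>1$. If $\alpha\le1$, at least $1/(2\alpha)$ entries have square at least $e^{-4}$, so $\theta_{(1)}^2\le2e^4\alpha<110\alpha$. The density of $|z_i|$ exceeds $0.48$ on $[0,1]$. Using $\alpha u\ge1$, we obtain

$$\pi\ge u!\,(0.48\alpha)^ue^{-\alpha u(u+1)}\ge e^{-2u-\alpha u(u+1)}\ge e^{-4\alpha u^2}=e^{-4\eta n}. \tag{6}$$

*The joint density.* Fix $T\ne T'$ and let $j=|T\setminus T'|$, so that $j\ge n/8\ge2u$. Project out the columns in $T\cap T'$. The remaining dimension is $N=u+j-1$, and $\Phi_U$ becomes an $N\times u$ standard Gaussian matrix $Y$.

The vector $Y\theta_T$ spans the intersection of the range of $Y$ with the span of the $j$ projected columns in $T\setminus T'$. Given $Y$, this is a uniformly random line in the range of $Y$, independent of the corresponding line for $T'$. Hence $\theta_T$ and $\theta_{T'}$ are conditionally independent directions of $\mathcal N(0,(Y^TY)^{-1})$ vectors. Their joint density, relative to the uniform probability measure, is

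$$\mathbb E\big[\,|Y^TY|\ \|Y\theta\|_2^{-u}\|Y\theta'\|_2^{-u}\big].$$

Weighting a Wishart density by its determinant adds two degrees of freedom. With $a=u/2$ and $b=N/2+1$, the joint density is therefore

$$D(\rho)=\mathbb E|Y^TY|\cdot\mathbb E\,(XX')^{-a},\qquad\rho=\theta^T\theta'.$$

Here $X$ and $X'$ are the squared norms of standard Gaussian vectors in $\mathbb R^{2b}$ with coordinatewise correlation $\rho$. We have

$$X^{-a}\propto\int_0^\infty r^{a-1}e^{-rX/2}\,dr,\qquad \mathbb Ee^{-(rX+r'X')/2}=[(1+r)(1+r')-\rho^2rr']^{-b}.$$

It follows that $D(\rho)=D(0)\,\mathbb E(1-\rho^2Z)^{-b}$, where $Z=rr'/[(1+r)(1+r')]$ and $r,r'$ are independent with density proportional to $r^{a-1}(1+r)^{-b}$.

In particular $D(\rho)\ge D(0)$, and since $D$ is a density, $D(0)\le1$. The inequality $1-\rho^2Z\ge(1-Z)^{\rho^2}$ and Jensen's inequality then give $D(\rho)\le[D(1)/D(0)]^{\rho^2}$. Since $b-2a\ge j/4$,

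$$\frac{D(1)}{D(0)}=\frac{\mathbb EX^{-2a}}{(\mathbb EX^{-a})^2}=\prod_{i=1}^a\frac{b-i}{b-a-i}\le\exp\frac{a^2}{b-2a}\le\exp\frac{8u^2}n.$$

Thus $D(\rho)\le\exp(8u^2\rho^2/n)$.

*The second moment.* Let $\theta,\theta'$ be independent and uniform on $\mathcal G$. This set is invariant under coordinate sign changes, and $\sum_i\theta_i^2\theta_i'^2\le110\alpha$. Hence $\mathbb Ee^{\xi\rho}\le e^{55\alpha\xi^2}$ for all real $\xi$. Averaging over $\xi\sim\mathcal N(0,16u^2/n)$ gives

$$\Pr(\theta_T,\theta_{T'}\in\mathcal G)\le\pi^2\,\mathbb Ee^{8u^2\rho^2/n}\le\pi^2(1-1760\eta)^{-1/2}.$$

By Chebyshev's inequality and (6), the probability that no $\theta_T$ lies in $\mathcal G$ is at most

$$e^{-n/16+4\eta n}+(1-1760\eta)^{-1/2}-1.$$

Since $n\ge16/\eta$, this is at most $\delta$ for small $\eta$. Take $T$ with $\theta_T\in\mathcal G$, and let $v$ be its null vector. Split $U$ into sets $U_1,U_2$ of size $t+1$. Subscripts on $v$ will denote restriction, with zeros elsewhere.

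*Part 1.* Let $z$ be supported on $T$, with entries $Q,Q^2,\dots,Q^\ell$. The vectors

$$z+v_{U_1}\qquad\text{and}\qquad z-v_T-v_{U_2}$$

differ by $v$. Each has at most $\ell+t+1=n-t$ nonzeros, and both lie in $\mathcal X(n-t,\nu)$ for large $Q$.

*Part 2.* Put $x_0=v_{U_1}$ and $x'=x_0-v$. The support $S'$ of $x'$ has size $n-t$. Any $n$ columns are independent, so no other set of $n-t$ columns has the same span as $\Phi_{S'}$. Outside finitely many proper subspaces, a vector with support $S'$ is therefore the unique maximally sparse solution for its signal. Choose such vectors $z_i\to x'$.

Let $w$ be a null vector with $\|w\|_\infty$ smaller than every nonzero magnitude of $x'$. Exactness gives $\mathfrak g(z_i)\le\mathfrak g(z_i+w)$. For large $i$, the vectors $z_i+w$ and $x'+w$ have the same support. Regularity now gives $\mathfrak g(x')\le\mathfrak g(x'+w)$. ∎

The remaining proofs use three published facts. In the first two, $G$ is a $q\times s$ standard Gaussian matrix with $q\ge s\ge2$.

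- **(F1)** Each of the events $\sigma_{\max}(G)\ge\sqrt q+\sqrt s+r$ and $\sigma_{\min}(G)\le\sqrt q-\sqrt s-r$ has probability at most $e^{-r^2/2}$ for $r>0$ [13, Theorem II.13].
- **(F2)** $\Pr(\sigma_{\min}(G)\le\epsilon)\le[e\sqrt q\,\epsilon/(q-s+1)]^{q-s+1}$ [14, Proposition 10.4].
- **(F3)** Suppose all $2k$-column submatrices of a matrix have squared singular values in $[1-\delta,1+\delta]$, with $\delta<1$. Then its null vectors satisfy $\|v_K\|_1\le\frac{\sqrt2\delta}{1-\delta}\|v_{K^c}\|_1$ whenever $|K|=k$ [15, Lemma 2.2].

From now on $16\le t<n<m$, and $\|\Phi\|$ is the spectral norm. Since $H/t\ge\max\{1,n/t,\log(m/n)\}$, constants and fixed powers of $m/n$ and $n/t$ are all at most $e^{O(H/t)}$.

*Lemma 1:* With probability at least $1-e^{-H}$, every admissible $T$ has $|T|\le n-t/4$.

*Proof:* Let $s=2k$. In both cases $\kappa\ge\max\{\kappa_0,sh\}$ and $s\le t/4$. Fix $T$ with $q=n-|T|\ge t/4$, and fix $B\subset T^c$ of size $s$. Given $\Phi_T$, the matrix $P_T\Phi_B$ is a $q\times s$ standard Gaussian matrix in a suitable basis. We claim that

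$$\Pr(B\text{ is defective for }T\mid\Phi_T)\le e^{-\kappa q}. \tag{7}$$

In Case I, $2\le s\le\kappa_0t/R$, so $s\le q/400$ and $q\ge800R$. Then (F1) with $r=\sqrt q/20$ bounds the probability by $2e^{-q/800}\le e^{-\kappa q}$. In Case II, (F2) and Chernoff's bound for the squared Frobenius norm give the bound

$$(2e\sigma_-)^{q/2}+2^qe^{-q\sigma_+^2/4}.$$

For large $R$ this is at most $e^{-\kappa q}$, uniformly in $\kappa\ge\kappa_0$. This proves (7).

Let $L=\lfloor t/(4s)\rfloor\ge t/(8s)$. It suffices to exclude sequences with at most $n-t/2$ paid steps and at least $L$ free steps. Stop such a sequence after its $L$th free step, at a set $A$. Then $|A|\le n-t/4$. Say that the $l$th free step adds $B_l$ to $T_l$.

Earlier defects are determined by $\Phi_{T_l}$. By (7), a specified list $(A,T_1,B_1,\dots,T_L,B_L)$ therefore occurs with probability at most

$$\exp\Big(-\kappa\sum_l(n-|T_l|)\Big)\le e^{-\kappa Lt/4}\prod_{i\in A}e^{-\kappa j_i},\qquad j_i\triangleq\#\{l:i\notin T_l\}.$$

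Given $A$, the labels $j_i$ determine the nested sets $T_l$. Summing the last product over all labels gives at most $(1-e^{-\kappa_0})^{-n}\le e^{8n}$. There are at most $e^H$ choices of $A$. For large $R$, the number of choices of each $B_l\subset A$ is at most

$$(en/s)^s\le e^{2\sqrt{sn}}\le e^{2t\sqrt{\kappa/R}}\le e^{\kappa t/8}.$$

The total probability is thus at most $\exp(9H-\kappa Lt/8)$. Finally, $\kappa Lt/8\ge\kappa t^2/(64s)\ge RH/64\ge10H$. ∎

*Lemma 2:* There is a number $E=e^{O(H/t)}\ge1$ such that, with probability at least $1-2e^{-n/2}$, we have $\|\Phi\|\le3\sqrt m$ and

$$\sigma_{\min}(\Phi_A)\ge\|\Phi\|/E,\qquad\|v\|_2\le2E\|v_{A^c}\|_2 \tag{8}$$

for every nonempty $A$ with $|A|\le n-\lfloor t/8\rfloor$ and every null vector $v$.

*Proof:* By (F1), the norm bound fails with probability at most $e^{-m/2}$. Put $j=\lfloor t/8\rfloor+1$ and $\epsilon=je^{-2H/j}/(e\sqrt n)$. By (F2) and a union bound, all sets of $n-j+1$ columns have smallest singular value at least $\epsilon$, except with probability $e^{-H}$. The same then holds for their subsets. Take $E=3\sqrt m/\epsilon$. The second inequality in (8) follows from the first and $\Phi v_A=-\Phi v_{A^c}$. ∎

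*Lemma 3:* Let $T$ be closed, with $q=n-|T|\ge t/4$. Then $w_i\triangleq\|P_T\phi_i\|_2$ lies in $[\sigma_-\sqrt q,\sigma_+\sqrt q]$ for $i\notin T$. Moreover, for every null vector $v$ and every $K\subset T^c$ of size $k$,

$$\|v_{K^c}\|_T-\|v_K\|_T\ge\zeta\|v\|_T, \tag{9}$$

where $\zeta=1/3$ in Case I and $\zeta=\sigma_-^4/2$ in Case II.

*Proof:* A column norm lies between the extreme singular values of any submatrix of $2k$ columns containing it. This gives the first claim. Next, $v_{T^c}$ is a null vector of the projected dictionary.

In Case I, (F3) with $\delta=0.21$ gives $\|v_K\|_T\le0.38\cdot\frac{11}9\|v_{K^c}\|_T\le\frac12\|v_{K^c}\|_T$.

In Case II, any two normalized projected columns have smallest singular value at least $\sigma_-/\sigma_+=\sigma_-^2$. Their inner product thus has magnitude at most $1-2\zeta$. Take the inner product of $\sum_iv_iP_T\phi_i=0$ with the normalized column indexed by $K$. This gives $\|v_K\|_T\le(1-2\zeta)\|v_{K^c}\|_T$. In each case (9) follows. ∎

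*Proof of Theorem 2:* Let $F(x)$ denote the first term of (4). It is a minimum of nonnegative linear functions of $|x|$, so it is concave and nondecreasing in $|x|$. The truncated $\ell_0$ term has the same properties. Every set of at most $n-t$ indices is admissible, so $F$ vanishes on vectors with at most $n-t$ nonzeros. Since $F\ge0$, exactness follows.

Now assume the events of Lemmas 1 and 2. We have $\log(1/\sigma_-)=O(H/t)$, so $R'$ can be fixed to ensure

$$e^{\beta t/4}>\frac{36Em}{\sigma_-t}. \tag{10}$$

For large $C$, the value $\nu=e^{-CH/t^2}$ satisfies

$$\frac{\sigma_+}{\sigma_-}\,\nu^k\le\frac\zeta{10}e^{-\beta k}. \tag{11}$$

To see this, note that $1/k=O(h)$ in Case I, while $\log[10\sigma_+/(\zeta\sigma_-)]=O(h)$ in Case II.

Let $x_0\in\mathcal X(n-t,\nu)$. Suppose that $x=x_0+v$, with $v\ne0$, is a local minimum of $F$ on the feasible set. Among the sets attaining the minimum in $F(x)$, choose $T$ of largest size.

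This $T$ is closed, because a free step increases neither $p(T)$ nor $\|x\|_T$. Also, the convex function $e^{\beta p(T)}\|\cdot\|_T$ majorizes $F$ and equals it at $x$. Hence $x$ minimizes this function locally, and therefore globally, on the feasible set. In particular $\|x\|_T\le\|x_0\|_T$. The columns in $T$ are independent, so $0<\|v\|_T\le2\|x_0\|_T$.

*Step 1: $T$ uses nearly all available paid steps.* Let $K$ index the $k$ largest magnitudes of $x_0$ outside $T$, and put $\tau=\|(x_0)_{K^c}\|_T$. The ordered magnitudes $z_i$ of $x_0$ outside $T$ satisfy $z_{i+k}\le\nu^kz_i$. Lemma 3 and (11) therefore give

$$\tau\le\frac\zeta{10}e^{-\beta k}\|x_0\|_T. \tag{12}$$

By the triangle inequality and (9),

$$\|x_0\|_T\ge\|x\|_T\ge\|x_0\|_T-2\tau+\zeta\|v\|_T.$$

Thus $\|v\|_T\le0.2\,e^{-\beta k}\|x_0\|_T$. Consequently $\|x\|_T\ge0.8\|x_0\|_T\ge\|v\|_T$, and

$$\|x\|_{T\cup K}\le\tau+\|v\|_T\le0.3\,e^{-\beta k}\|x_0\|_T<e^{-\beta k}\|x\|_T.$$

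If $p(T)+k\le n-t/2$, then $T\cup K$ would be admissible and would give a value below $F(x)$. Hence $p(T)>n-t/2-k\ge n-3t/4$.

*Step 2: such a $T$ is too expensive.* The support $S$ of $x_0$ is admissible, with $p(S)\le n-t$. Also $\|x\|_S=\|v\|_S\le3\sqrt m\|v\|_1$. Optimality of $T$ now gives

$$\|v\|_T\le\|x\|_T\le3\sqrt m\,e^{-\beta t/4}\|v\|_1. \tag{13}$$

Enlarge $T$ to a set $A$ of size $n-\lfloor t/8\rfloor$ by adding the indices of the largest remaining $|v_i|$. By Lemma 1, at least $t/8$ indices are added, so $\|v_{A^c}\|_2\le\sqrt{8/t}\,\|v_{T^c}\|_1$. By (8) and Lemma 3,

$$\|v\|_1\le2E\sqrt{8m/t}\,\|v_{T^c}\|_1\le\frac{12E\sqrt m}{\sigma_-t}\|v\|_T.$$

Together with (13), this contradicts (10).

So $x_0$ is the only local minimum of $F$ on the feasible set. Every other feasible point has more than $n-t$ nonzeros, since otherwise $F$ would vanish there. The second term of (4) is therefore constant on the feasible set away from $x_0$, and $\mathfrak g_t$ resolves $x_0$. ∎

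*Proof of Corollary 2:* Since $t\le\sqrt H$, we are in Case II. The first step of the procedure is free and the third is paid. Suppose all paid steps so far have chosen indices in $S=\mathrm{supp}(x_0)$. Then $T$ is admissible, and $|T|\le n-t/4$ by Lemma 1.

Suppose also that $T$ is closed and $S\not\subset T$. Let $j$ index the largest magnitude of $x_0$ outside $T$, and put $\omega=w_j|x_{0,j}|$ and $\tau=\|x_0\|_T-\omega$. Inequality (12) holds for any closed admissible set, and gives $\tau\le\zeta\omega/9$. The score of $j$ is at least $\omega-\tau>0$. By the inner product bound in Lemma 3, every other score is at most $(1-2\zeta)\omega+\tau$, which is smaller. So the procedure does not stop, and it selects $j$.

By induction, it stops with $S\subset T$ and $|T|<n$, and hence returns $x_0$. There are at most $n$ rounds, each testing at most $m^2$ pairs. ∎

*Proof of Theorem 3:* Assume the event of Lemma 2, and define

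$$\epsilon=\frac{\sqrt{n/m}}{4E},\qquad W=\frac{2E}\epsilon\sqrt{\frac nt},\qquad M=\frac{48Wn}t.$$

For large $C$ we have $k'\le t/(48WM)$. Let $x_0\in\mathcal X(n-t,2^{-1/k'})$. Taking $\gamma$ to be the indicator of its support and letting $\lambda\to0$ shows that $\tilde{\mathfrak g}_t(x_0)=-\infty$.

Let $x=x_0+v$ be feasible, with $v\ne0$. Scaling the argument changes (5) only by an additive constant, so we may assume $\|v\|_2^2=n$.

*Step 1: $x$ has many entries that are not small.* Let $A$ index the $n-\lfloor t/8\rfloor$ largest $|v_i|$. By (8), $|v_i|\ge2\epsilon$ on $A$. If $i\in A$ and $|x_i|<\epsilon$, then either $|v_i|>M/2$ or $\epsilon<|x_{0,i}|<M$.

The first alternative holds for at most $4n/M^2\le t/16$ indices. Since $M\ge1/\epsilon$, the second holds for at most $k'(1+2\log_2M)\le3k'M\le t/16$ indices. Thus $|x_i|\ge\epsilon$ on some $U\subset A$ with $|U|\ge n-t/4$.

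*Step 2: the weights are bounded.* For fixed $\lambda$, the minimum in (3) is attained at a $\gamma$ with the same support as $x$. Write $w_i=(\phi_i^T\Sigma^{-1}\phi_i)^{1/2}$. Stationarity gives $\gamma_iw_i=|x_i|$. Since $\Sigma\succeq\gamma_i\phi_i\phi_i^T$, it follows that

$$w_i|x_i|=\gamma_iw_i^2\le1,\qquad\gamma_i\ge x_i^2.$$

Hence $\Sigma\succeq\lambda I+\epsilon^2\Phi_U\Phi_U^T$. By (8), $\Sigma$ has at least $n-t/4$ eigenvalues no smaller than $\mu\triangleq\epsilon^2\|\Phi\|^2/E^2$.

The bracket in (5) therefore tends to $+\infty$ both as $\lambda\to0$ and as $\lambda\to\infty$. It is continuous, because (3) is finite and concave in $\lambda$. So its minimum is attained. Fix a minimizing pair $(\gamma,\lambda)$. Stationarity in $\lambda$ gives $\lambda\,\mathrm{tr}\,\Sigma^{-1}=t/2$, and hence

$$\sum_iw_i|x_i|=\mathrm{tr}[\Sigma^{-1}(\Sigma-\lambda I)]=n-t/2. \tag{14}$$

It also gives $t/2\le t/4+n\lambda/\mu$. Thus $\lambda\ge t\mu/(4n)$, and $w_i\le\|\Phi\|/\sqrt\lambda\le W$ for all $i$.

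*Step 3: $x_0$ has a smaller weighted norm.* Divide the support of $x_0$ into three parts.

- The entries with $|x_{0,i}|<M$ have total magnitude at most $2k'M$, by geometric decay.
- If $|x_{0,i}|\ge M$ and $|v_i|\le|x_{0,i}|/2$, then $w_i\le1/|x_i|\le2/M$. So $w_i|x_{0,i}|\le1+2|v_i|/M$. These $|v_i|$ sum to at most $\sqrt n\|v\|_2=n$.
- If $|x_{0,i}|\ge M$ and $|v_i|>|x_{0,i}|/2$, then $|x_{0,i}|\le4v_i^2/M$.

Adding the three contributions gives

$$\sum_iw_i|x_{0,i}|\le n-t+2Wk'M+\frac{6Wn}M\le n-\frac{5t}6. \tag{15}$$

Finally, keep $\lambda$ fixed, bound the concave function $\log|\Sigma|$ by its tangent plane at $\gamma$, and minimize over the latent variables. For every $z$ this yields

$$\tilde{\mathfrak g}_t(z)\le\tilde{\mathfrak g}_t(x)+2\sum_iw_i(|z_i|-|x_i|).$$

Take $z=(1-\theta)x+\theta x_0$ with $0<\theta\le1$. By (14) and (15), $\tilde{\mathfrak g}_t(z)\le\tilde{\mathfrak g}_t(x)-2\theta t/3$. Since $\tilde{\mathfrak g}_t(x)$ is finite and $x\ne x_0$ was an arbitrary feasible point, both claims follow. ∎
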